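\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\T{\mathbb{T}}
\newcommand\G{\mathbb{G}}
\newcommand\X{\mathbf{X}}
\newcommand\veps{\varepsilon}
\newcommand\beps{\boldsymbol{\varepsilon}}
\newcommand\calA{\mathcal{A}}
\newcommand\calE{\mathcal{E}}
\newcommand\calK{\mathcal{K}}
\newcommand\wh{\widehat}

\numberwithin{equation}{section}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Lem}[Theo]{Lemma}
\newtheorem{Rem}[Theo]{Remark}

\begin{document}

\title[Reconstruction for RCBAR processes]{Exact reconstruction thresholds for random coefficient bifurcating autoregressive processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{bifurcating autoregressive process; random coefficient; reconstruction on trees; Kesten--Stigum bound; branching random walk; Fisher information}
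\subjclass[2020]{Primary 60J80; Secondary 60K35, 62M05}

\begin{abstract}
We ask whether a remote generation of a random coefficient bifurcating autoregressive process carries information on the ancestor when the coefficients are not observed. We find the exact threshold in two opposite regimes. Under an entropy condition, satisfied by all centered Gaussian coefficients, the ancestor is remembered if and only if an associated branching random walk has positive speed. This happens strictly below the Kesten--Stigum bound, and the transition is of infinite order. For small and regular fluctuations of the coefficients, the Kesten--Stigum bound is exact. We also characterize the laws for which observing the coefficients moves the threshold. The proofs use a nonlinear estimator of the ancestor and recursions for the Fisher information.
\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the memory of random coefficient bifurcating autoregressive (RCBAR) processes. They extend the cell lineage model of Cowan and Staudte \cite{CS} by letting the inherited part of a trait be random. Cell $k$ divides into cells $2k$ and $2k+1$, whose traits are
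\begin{equation}\label{model}
X_{2k}=a_kX_k+\veps_{2k},\qquad X_{2k+1}=b_kX_k+\veps_{2k+1}.
\end{equation}

When $\E[a_1^2]<1$ and $\E[b_1^2]<1$, Blandin \cite{Bl} proved limit theorems for a random lineage, for empirical averages and for weighted least squares estimators. Related results are in \cite{BB,SGM}. None of these limits involves $X_1$. We ask whether the colony as a whole forgets its ancestor too. Given the labelled traits of generation $n$, can anything be said about $X_1$ as $n\to\infty$? The particular feature of \eqref{model} is that the signal travels through coefficients which the observer never sees.

The answer depends on their dispersion. Under an entropy condition, which we call strong disorder, the ancestor is remembered if and only if
$$\min_{0\le s\le2}\E\big[|a_1|^s+|b_1|^s\big]>1.$$
This can happen when $\E[a_1]=\E[b_1]=0$ and all the hypotheses of \cite{Bl} hold. At distance $\delta$ above the threshold, the information is at most of order $\exp(-c/\sqrt\delta)$. When the fluctuations of the coefficients are small and regular, the exact criterion is instead
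$$\E[a_1]^2+\E[b_1]^2>1.$$
We also show that, for nondeterministic coefficients, observing them leaves the threshold unchanged exactly in strong disorder. Between the two regimes we find the threshold for a class of symmetric laws. For the remaining laws we only have bounds.

Our question is an instance of reconstruction on trees. For a finite alphabet and a channel with second eigenvalue $\alpha$, reconstruction on the binary tree is possible if $2|\alpha|^2>1$, by Kesten and Stigum \cite{KS}. The same bound, with $\alpha$ the ergodic rate of a lineage, governs the fluctuations of bifurcating Markov chains \cite{BD}. It is exact for binary symmetric channels \cite{BRZ,EKPS}, for their small perturbations \cite{BCMR}, and for Potts models with three or four states on trees of large degree \cite{Sly,MSS}. It is not exact in general \cite{Mo,Sly}, and the true threshold is then seldom explicit. A notable exception is the percolation threshold that arises with infinitely many, or a growing number of, symmetric states \cite{MSt,Mo,Lee}. We know of no earlier result for RCBAR processes.

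Several ingredients are borrowed. The case of observed coefficients is an electrical network problem. It rests on the criterion of Lyons and Pemantle \cite{LP}, as extended by Faraud \cite{Fa}, and on estimators weighted by flows as in \cite{EKPS}. The use of sparse subtrees to beat the Kesten--Stigum bound goes back to Mossel \cite{Mo}. The scales in our bound near the threshold are those of branching processes with absorption \cite{Ke,GHS}. Our result on small fluctuations is an analogue of that of Borgs, Chayes, Mossel and Roch \cite{BCMR}. Its proof is different, and starts from the representation of scores as conditional expectations used by Blachman \cite{Bla}.

Sections 2 and 3 set up the model, the problem and our estimator. Section 4 gives the Fisher information identities. The results are stated in Section 5 and proved in Sections 6 to 10. Section 11 contains examples.

\section{Random coefficient bifurcating autoregressive processes}

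In \eqref{model}, $\calA=(a_k,b_k)_{k\ge1}$ and $(\veps_{2k},\veps_{2k+1})_{k\ge1}$ are two independent sequences of i.i.d.\ pairs. The two members of a pair may be dependent. We write
$$A=(a_1,b_1),\qquad (a,b)=\E[A],\qquad \beps=(\veps_2,\veps_3),$$
and $\PP_x$ for the law of the process when $X_1=x$. Let $\G_n=\{2^n,\dots,2^{n+1}-1\}$, $\T_n=\G_0\cup\dots\cup\G_n$ and $\X_n=(X_k)_{k\in\G_n}$. Put $\Pi_1=1$, $\Pi_{2k}=a_k\Pi_k$ and $\Pi_{2k+1}=b_k\Pi_k$. The coefficients will be nonzero, so that under $\PP_x$
\begin{equation}\label{sol}
X_k=x\Pi_k+X_k^0,\qquad X_k^0=\Pi_k\sum_{1\prec j\preceq k}\frac{\veps_j}{\Pi_j},
\end{equation}
where $\preceq$ is the ancestral order.

Let $m(s)=\E[|a_1|^s+|b_1|^s]$, so that $\E\sum_{k\in\G_n}|\Pi_k|^s=m(s)^n$. Define
$$r_2=\inf_{0<s\le2}m(s)^{1/s},\qquad r_\infty=\inf_{s>0}m(s)^{1/s},$$
$$\calE=\frac{\E[a_1^2\log a_1^2+b_1^2\log b_1^2]}{m(2)}-\log m(2).$$
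The number $\log r_\infty$ is the speed of the branching random walk $(\log|\Pi_k|)$. By the \emph{process at scale $\lambda>0$} we mean the one with coefficients $(\lambda a_k,\lambda b_k)$. Scaling multiplies $r_2$ and $r_\infty$ by $\lambda$ and does not change $\calE$. By analogy with polymers on trees \cite{DS}, we call the disorder \emph{strong} if $\calE\ge0$ and \emph{weak} otherwise.

\section{Reconstruction of the ancestor}

Let $\Delta_n(x,y)$ be the total variation distance between the laws of $\X_n$ under $\PP_x$ and $\PP_y$. Let $\Delta_n^*(x,y)$ be the same distance for $(\calA,\X_n)$. Both are nonincreasing in $n$, with limits $\Delta\le\Delta^*$. The process \emph{forgets} its ancestor if $\Delta\equiv0$, and \emph{remembers} it otherwise. For any statistic $M$ of $\X_n$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CSq}
(\E_x[M]-\E_y[M])^2\le2\Delta_n(x,y)\big(\E_x[M^2]+\E_y[M^2]\big).
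\end{equation}

Each result will use some of the following hypotheses.
\begin{itemize}
\item[\textbf{(H.1)}] $a_1b_1\ne0$ a.s., $m(s)<\infty$ for some $s>2$, and $\E\|\beps\|^2<\infty$.
\item[\textbf{(H.2)}] $\beps$ has a positive $\mathcal C^1$ density $f$, with $J=\int\|\nabla f\|^2/f<\infty$.
\item[\textbf{(H.3)}] $\E\|\beps\|^4<\infty$, $f$ is $\mathcal C^2$, and $\int\|\nabla^2f\|^2/f<\infty$.
\item[\textbf{(H.4)}] There is a symmetric matrix $\Sigma$, a function of $A$, such that
$$\E[(A-\E[A])\cdot\nabla g(A)]=\E[\mathrm{tr}(\Sigma\,\nabla^2g(A))]$$
for every $\mathcal C^2$ function $g$ with bounded first and second derivatives, and
$$\sigma=\max\big(\|A-\E[A]\|_8,\ \|\Sigma\|_4^{1/2}\big)<\infty.$$
\end{itemize}
Here $\|\cdot\|_p$ is the $L^p$ norm. The matrix $\Sigma$ is a Stein kernel \cite{St}. For Gaussian $A$, it is the covariance matrix. For independent uniform, beta or gamma coefficients, it is diagonal with polynomial entries. Multiplying $A-\E[A]$ by $t>0$ multiplies $\sigma$ by $t$.

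Under (H.1), put $\Lambda=\log m$. The function $\Lambda(s)/s$ tends to $+\infty$ at $0$. Its derivative has the sign of $s\Lambda'(s)-\Lambda(s)$, which is nondecreasing and equals $\calE$ at $s=2$. Hence
\begin{equation}\label{dich}
\begin{cases}
r_\infty=r_2=m(s_0)^{1/s_0}\text{ for some }s_0\in(0,2]&\text{if }\calE\ge0,\\
r_\infty<r_2=m(2)^{1/2}&\text{if }\calE<0.
\end{cases}
\end{equation}
In the first case, $s_0\Lambda'(s_0)=\Lambda(s_0)$.

We now define our estimator. Take $s\in(0,1)$ and integers $\ell\ge1$ and $1\le K\le N=2^\ell$. For $z\in\R_+^N$, let $\Phi(z)$ be the average of the $K$ largest coordinates of $z$. Define $\Phi_n$ on $\R_+^{N^n}$ by $\Phi_0(z)=z$ and
$$\Phi_{n+1}(z)=\Phi\big(\Phi_n(z^1),\dots,\Phi_n(z^N)\big),$$
where $z^1,\dots,z^N$ are the consecutive blocks of $z$. Set
\begin{equation}\label{est}
\wh X_n=\Big(\frac1{u_n}\Phi_n\big((|X_k|^s)_{k\in\G_{n\ell}}\big)\Big)^{1/s},\qquad u_n=\E\big[\Phi_n\big((|\Pi_k|^s)_{k\in\G_{n\ell}}\big)\big].
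\end{equation}
This is a function of $\X_{n\ell}$ alone.

\section{A Fisher information approach}

Suppose (H.1) and (H.2). For $n\ge1$, let $p_n(x,\cdot)>0$ be the density of $\X_n$ under $\PP_x$. We have $p_1(x,z)=\E[f(z-xA)]$, and $\nabla f$ is integrable. Thus $x\mapsto p_1(x,\cdot)$ is a $\mathcal C^1$ map into $L^1$ with bounded derivative. The same holds for $p_n$, which is the image of $p_1$ by a Markov kernel not depending on $x$. Under (H.3), these maps are $\mathcal C^2$ with bounded second derivative. Statements about second derivatives are made under (H.3) and (H.4).

Let $S_n=\partial_xp_n/p_n$ and $T_n=\partial_x^2p_n/p_n$. Evaluated at $(x,\X_n)$, they are centered under $\PP_x$. Put
$$I_n(x)=\E_x[S_n^2],\qquad R_n(x)=\E_x[S_nT_n],\qquad H_n(x)=\E_x[T_n^2].$$
Differentiating $p_1$ shows that $S_n$ and $T_n$ are the conditional expectations, given $\X_n$, of the square integrable variables
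$$S^0=-\frac{A\cdot\nabla f(\beps)}{f(\beps)},\qquad T^0=\frac{A\cdot\nabla^2f(\beps)A}{f(\beps)}.$$
By the Markov property, they are reversed martingales. So $I_n,R_n,H_n$ are bounded uniformly in $(n,x)$ and converge pointwise to functions $I,R,H$. Since $\Delta_n(x,y)\le\frac12|\int_x^yI_n^{1/2}|$, \emph{the process forgets its ancestor whenever $I\equiv0$}.

Fix $n$ and $x$. Write $S,T$ for $S_{n+1},T_{n+1}$ evaluated at $(x,\X_{n+1})$. Write $S',T'$ for $S_n,T_n$ evaluated at $X_2$ and the traits of its descendants in $\G_{n+1}$. Define $S'',T''$ in the same way from cell $3$. Given $(A,\beps)$, the pairs $(S',T')$ and $(S'',T'')$ are independent and centered. Finally, let $(\wh a,\wh b)=\E_x[A\,|\,X_2,X_3]$ and
$$\calK g(x)=\E_x\big[\wh a^2g(X_2)+\wh b^2g(X_3)\big],\qquad Q_jg(x)=\E_x\big[|a_1|^jg(X_2)+|b_1|^jg(X_3)\big].$$
By Jensen's inequality, $\calK g\le Q_2g$ for $g\ge0$.

\begin{Lem}\label{fisher}
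Under (H.1) and (H.2), $I\le\calK I$. If (H.3) and (H.4) also hold, then $S=\E_x[U|\X_{n+1}]$ and $T=\E_x[W|\X_{n+1}]$, where
\begin{gather*}
U=aS'+bS''+xD,\qquad D=\Sigma_{11}T'+2\Sigma_{12}S'S''+\Sigma_{22}T'',\\
W=a_1^2T'+2a_1b_1S'S''+b_1^2T''.
\end{gather*}
\end{Lem}

\begin{proof}
For bounded measurable $F$, we have $\E_x[F(\X_{n+1})]=\E[G(xA+\beps)]$ with
$$G(u,v)=\iint F(z',z'')\,p_n(u,z')\,p_n(v,z'')\,dz'dz''.$$
The derivatives of $G$ are bounded, so
$$\E_x[FS]=\E_x[A\cdot\nabla G(X_2,X_3)].$$
We may replace $A$ by $(\wh a,\wh b)$ on the right. Hence $S=\E_x[\wh aS'+\wh bS''|\X_{n+1}]$, which gives $I_{n+1}\le\calK I_n$. Let $n\to\infty$.

Under (H.3) and (H.4), the right-hand side also equals
$$\E_x\big[(a,b)\cdot\nabla G(X_2,X_3)+x\,\mathrm{tr}(\Sigma\,\nabla^2G(X_2,X_3))\big]=\E_x[FU].$$
Differentiating twice gives $\E_x[FT]=\E_x[A\cdot\nabla^2G(X_2,X_3)A]=\E_x[FW]$.
\end{proof}

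\section{Main results}

We begin with the benchmark of an observer who knows the coefficients.

\begin{Prop}\label{known}
Suppose (H.1) and (H.2). If $r_2\le1$, then $\Delta^*\equiv0$. If $r_2>1$, then $\Delta^*(x,y)>0$ for all $x\ne y$.
\end{Prop}

When $r_\infty>1$, the order of magnitude of the ancestor can be recovered without them.

\begin{Theo}\label{memory}
Suppose (H.1) and $r_\infty>1$. One can choose $s,\ell,K$ in \eqref{est} so that the following holds. For every $\eta>0$ there is $M\ge1$ such that, for all $n$,
\begin{align*}
\PP_x\big(\wh X_n\le M(1+|x|)\big)&\ge1-\eta\quad\text{for all }x,\\
\PP_x\big(\wh X_n\ge|x|/M\big)&\ge1-\eta\quad\text{for }|x|\ge M.
\end{align*}
In particular, $\Delta(x,y)\to1$ as $|y|/(1+|x|)\to\infty$.
\end{Theo}

This leads to our first exact threshold.

\begin{Theo}\label{strong}
Suppose (H.1), (H.2) and $\calE\ge0$. The process at scale $\lambda$ remembers its ancestor if and only if $\lambda>\lambda_c=1/r_2$. Moreover, there are $c,C>0$ such that, for all $n,x,y$, all $\delta\ge0$ and all $\lambda\le\lambda_ce^\delta$,
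\begin{equation}\label{flat}
\Delta_n(x,y)\le\Delta_n^*(x,y)\le C(1+|x-y|)\exp\big(-c\min(n^{1/3},\delta^{-1/2})\big).
\end{equation}
\end{Theo}

Thus $\Delta(x,y)$ vanishes faster than any power of $\lambda-\lambda_c$. The next remark shows that this takes place strictly below the Kesten--Stigum bound. For finite alphabets, by contrast, sufficiently weak information does not survive below that bound \cite{JM}.

\begin{Rem}\label{remKS}
In Theorem \ref{strong}, let $\lambda$ be close enough to $\lambda_c$. The laws under $\PP_x$ and $\PP_y$ of the trait of a uniformly chosen cell of $\G_n$ are then at total variation distance $O(\alpha^n)$, for some $\alpha$ with $2\alpha^2<1$.
\end{Rem}

In weak disorder, hiding random coefficients always moves the threshold.

\begin{Theo}\label{weak}
Suppose (H.1), (H.2) and $\calE<0$.
\begin{enumerate}
\item[(i)] If $A$ is not deterministic, there is $\lambda_1>1/r_2$ such that the process forgets its ancestor at every scale $\lambda\le\lambda_1$.
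\item[(ii)] Suppose that the four pairs $(\pm a_1,\pm b_1)$ have the same law, and that $\veps_2,\veps_3$ are independent, symmetric and unimodal. If the infimum defining $r_\infty$ is attained at some $s<3$, the process remembers its ancestor if and only if $r_\infty>1$.
\end{enumerate}
\end{Theo}

Consequently, under (H.1) and (H.2), the conditions $\Delta\equiv0$ and $\Delta^*\equiv0$ are equivalent at all scales if and only if $\calE\ge0$ or $A$ is deterministic. Our final theorem gives the exact threshold when the disorder is small.

\begin{Theo}\label{small}
Suppose (H.1) to (H.4), and $|a|,|b|\le\tau<1$. There is $\sigma_0>0$, depending only on $\tau$ and $f$, such that for $\sigma\le\sigma_0$ the process remembers its ancestor if and only if $a^2+b^2>1$.
\end{Theo}

\section{Proof of Proposition \ref{known}}

Let $(w_j)_{j\in\T_n\setminus\{1\}}$ be functions of $\calA$ whose sum along every path from the root to $\G_n$ is $1$. By \eqref{sol}, adding $(y-x)w_j\Pi_j$ to each $\veps_j$ has the same effect on $\X_n$ as changing $X_1$ from $x$ to $y$. By (H.2),
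\begin{equation}\label{hell}
\int\big(\sqrt{f(z-h)}-\sqrt{f(z)}\big)^2dz\le\tfrac14J\|h\|^2.
\end{equation}
This squared Hellinger distance is subadditive over products, and its square root bounds the total variation distance. Conditioning on $\calA$, we obtain
\begin{equation}\label{shift}
\Delta_n^*(x,y)\le\E\Big[\min\Big(1,\ \sqrt J\,|x-y|\Big(\sum_jw_j^2\Pi_j^2\Big)^{1/2}\Big)\Big].
\end{equation}

If $\calE<0$ and $r_2\le1$, then $m(2)\le1$. The choice $w_j=1/n$ gives $\E\sum_jw_j^2\Pi_j^2\le1/n$, so $\Delta^*\equiv0$. The case $\calE\ge0$ follows from the next lemma with $\delta=0$.

\begin{Lem}\label{cut}
Under the hypotheses of Theorem \ref{strong}, inequality \eqref{flat} holds.
\end{Lem}

\begin{proof}
Normalize the coefficients so that $r_2=1$, and let $s=s_0$ be given by \eqref{dich}. Then $m(s)=1$ and $m'(s)=0$. Define the law of a variable $\xi$ by
$$\E[g(\xi)]=\E\big[|a_1|^sg(s\log|a_1|)+|b_1|^sg(s\log|b_1|)\big].$$
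It is centered with finite variance. It is not degenerate, since otherwise $|a_1|=|b_1|=1$ and $m(s)=2$.

A cutset is a subset of $\T_n$ meeting each path from the root to $\G_n$ exactly once. We allow the cutset $\{1\}$. For the process at scale $\lambda$, let $Z_n\le1$ be the minimum of $\sum|\Pi_k|^s$ over cutsets. When $Z_n<1$, take for $w$ the indicator of a minimizing cutset. As $s\le2$, we have $(\sum w_j^2\Pi_j^2)^{1/2}\le Z_n^{1/s}\le Z_n^{1/2}$. Hence \eqref{shift} gives
\begin{equation}\label{DZ}
\Delta_n^*(x,y)\le(1+\sqrt J\,|x-y|)\,z_n^{1/2},\qquad z_n=\E[Z_n].
\end{equation}
Since $Z_n$ is nondecreasing in $\lambda$, it suffices to bound $z_n$ for $\lambda=e^\delta$.

We have $Z_{n+1}=\min(1,|\lambda a_1|^sZ_n'+|\lambda b_1|^sZ_n'')$, where $Z_n',Z_n''$ are copies of $Z_n$ independent of $A$. The function $\phi_n(u)=\E[\min(Z_n,e^{-u})]$ is nonincreasing and equals $z_n$ for $u\le0$. By the subadditivity of $\min(\cdot,e^{-u})$,
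$$\phi_{n+1}(u)\le e^{s\delta}\,\E[\phi_n(u+\xi+s\delta)]\le e^{2\delta}\,\E[\phi_n((u+\xi)^+)].$$
After $j$ steps from $0$, the chain $u\mapsto(u+\xi)^+$ has the law of $M_j=\max_{0\le i\le j}(\xi_1+\dots+\xi_i)$, where the $\xi_i$ are independent copies of $\xi$. Therefore, for every $c>0$,
$$z_{n+j}\le e^{2\delta j}\big(z_n\,\PP(M_j\le c\sqrt j)+e^{-c\sqrt j}\big).$$
By Donsker's theorem, there are $c>0$ and $j_0$ such that $\PP(M_j\le c\sqrt j)\le e^{-2}/2$ for $j\ge j_0$. For $j_0\le j\le1/\delta$, we get $z_{n+j}\le z_n/2+e^{2-c\sqrt j}$, and so
$$z_n\le2^{-\lfloor n/j\rfloor}+2e^{2-c\sqrt j}.$$
Take $j=\lfloor\min(n^{2/3},1/\delta)\rfloor$, for which $n/j\ge\sqrt j$, and use \eqref{DZ}. If this $j$ is less than $j_0$, then \eqref{flat} is trivial for large $C$.
\end{proof}

Now let $r_2>1$, and give the edge above $k$ the conductance $\Pi_k^2$. By \cite[Theorem 1.1]{Fa}, this network is a.s.\ transient if the minimum of $m$ on $[0,2]$ exceeds $1$ and is attained at a point near which $m$ is finite. Both conditions hold at a scale $\lambda<1$ slightly above $1/r_2$, because the minimum then lies strictly between $1$ and $m(0)=2$. By Rayleigh monotonicity, the network is transient at scale $1$.

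For almost every $\calA$, there is thus a flow $(\theta_k)$ with $\theta_1=1$, $\theta_k=\theta_{2k}+\theta_{2k+1}$ and $\sum_k\theta_k^2/\Pi_k^2<\infty$. By \eqref{sol},
$$\sum_{k\in\G_n}\frac{\theta_kX_k}{\Pi_k}-\sum_{j\in\T_n\setminus\{1\}}\frac{\theta_j\E[\veps_j]}{\Pi_j}=x+\sum_{j\in\T_n\setminus\{1\}}\frac{\theta_j(\veps_j-\E[\veps_j])}{\Pi_j}.$$
Given $\calA$, this statistic has mean $x$ and variance bounded in $n$. By \eqref{CSq}, applied conditionally, the conditional total variation distance has a positive limit for $x\ne y$. The expectation of this limit is $\Delta^*(x,y)$. \qed

\section{Proof of Theorem \ref{memory}}

The maps $\Phi_n$ are nondecreasing, positively homogeneous and subadditive, hence convex. Also $\Phi$ commutes with the addition of constants, and
$$K^{-1}\max_iz_i\le\Phi(z)\le K^{-1}\sum_iz_i.$$
We use Rosenthal's inequality \cite{Ro}: for independent nonnegative $Y_i$ and $q\ge1$,
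\begin{equation}\label{ros}
\Big\|\sum_iY_i\Big\|_q\le C_q\Big(\sum_i\E[Y_i]+\Big(\sum_i\E[Y_i^q]\Big)^{1/q}\Big).
\end{equation}

\noindent\textbf{Step 1: choice of the parameters.} Fix $r\in(1,r_\infty)$. The function $r^{-t}m(t)$ is at least $(r_\infty/r)^t$ and tends to $2$ at $0$, so its infimum over $t\ge0$ exceeds $1$. By the Cram\'er--Chernoff theorem along a uniformly chosen lineage, this infimum is the limit of $(\E\,\#\{k\in\G_n:|\Pi_k|\ge r^n\})^{1/n}$. Hence, for some $\ell_0$,
$$\mu=\E\,\#\{k\in\G_{\ell_0}:|\Pi_k|\ge r^{\ell_0}\}>1.$$
Repeating this selection every $\ell_0$ generations gives a Galton--Watson process with bounded offspring and mean $\mu$. With positive probability it grows like the powers of $\mu$. Fix $\gamma\in(1,\mu^{1/\ell_0})$. There is then $p>0$ such that, for all large multiples $\ell$ of $\ell_0$,
\begin{equation}\label{GW}
\PP\big(\#\{k\in\G_\ell:|\Pi_k|\ge r^\ell\}\ge\gamma^\ell\big)\ge p.
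\end{equation}
Choose $q>2$ with $\max(2,m(2))^{1/q}<\gamma$. Put $s=2/q$ and $K=\lceil\gamma^\ell\rceil$, where $\ell$ satisfies \eqref{GW} and is so large that
\begin{equation}\label{choice}
p\,r^{s\ell}\ge2,\qquad C_q\max(2,m(2))^{\ell/q}\le K/4.
\end{equation}
Below, constants $C$ may depend on these choices but not on $n$, $j$ or $x$.

\medskip
\noindent\textbf{Step 2: the signal.} Let $U_n=\Phi_n((|\Pi_k|^s)_{k\in\G_{n\ell}})$, and $B_i=|\Pi_i|^s$ for $i\in\G_\ell$. Then $U_{n+1}=\Phi((B_iU_n^i)_i)$, where $U_n^i$ is the copy of $U_n$ built on the subtree of $i$. Put $\beta=\|\sum_iB_i\|_q/K$. Jensen's inequality, \eqref{GW} and \eqref{choice} give
\begin{equation}\label{growth}
2u_n\le\E[\Phi(B)]\,u_n\le u_{n+1}\le\beta u_n.
\end{equation}
Apply \eqref{ros} conditionally on $B$. Since $\E\sum_iB_i^q=m(2)^\ell$,
$$\|U_{n+1}\|_q\le C_q\beta u_n+\tfrac14\|U_n\|_q.$$
As $(u_n)$ increases, it follows that $\|U_n\|_q\le Cu_n$. By the Paley--Zygmund inequality, $\PP(U_n\ge u_n/2)\ge p_1>0$ for all $n$. For $n\ge j$,
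$$U_n\ge K^{-j}\min_{k\in\G_{j\ell}}|\Pi_k|^s\ \max_{k\in\G_{j\ell}}U_{n-j}^k.$$
Outside an event of probability at most $(1-p_1)^{N^j}$, we therefore have
$$U_n/u_n\ge\tfrac12(K\beta)^{-j}\min_{k\in\G_{j\ell}}|\Pi_k|^s.$$
The right-hand side is a.s.\ positive and does not depend on $n$. Hence both $(U_n/u_n)$ and $(u_n/U_n)$ are tight.

\medskip
\noindent\textbf{Step 3: independent inputs are not amplified.} We claim that, for i.i.d.\ nonnegative variables $Y_k$,
\begin{equation}\label{iid}
\sup_j\|\Phi_j(Y)\|_q\le(2N^{1/q}+1)\|Y_1\|_q.
\end{equation}
Let $W_j=\Phi_j(Y)$, $t_0=0$, $d_j=\|(W_j-t_j)^+\|_q$ and $t_{j+1}=t_j+N^{1/q}d_j$. The inequality $(w-t)^+\le w^q/t^{q-1}$ for $w\ge0$, $t>0$ gives
$$\E[(W_j-t_{j+1})^+]\le N^{1/q-1}d_j.$$
Moreover $(W_{j+1}-t_{j+1})^+\le K^{-1}\sum_{i=1}^N(W_j^i-t_{j+1})^+$, where the $W_j^i$ are independent copies of $W_j$. By \eqref{ros} and \eqref{choice},
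$$d_{j+1}\le2C_qN^{1/q}K^{-1}d_j\le d_j/2.$$
Thus $\|W_j\|_q\le t_j+d_j\le(2N^{1/q}+1)d_0$, which is \eqref{iid}.

\medskip
\noindent\textbf{Step 4: the noise.} For $i\in\G_{j\ell}$, let $e_i$ be the value at $i$ of the recursion \eqref{model} restarted from $0$ at the ancestor of $i$ in $\G_{(j-1)\ell}$. If $k\in\G_{n\ell}$ has ancestors $k_j\in\G_{j\ell}$, with $k_n=k$, then
$$|X_k^0|^s\le\sum_{j=1}^n\big|e_{k_j}\Pi_k/\Pi_{k_j}\big|^s.$$
The image by $\Phi_n$ of the $j$-th term is $\Phi_{j-1}((Y_h)_{h\in\G_{(j-1)\ell}})$. Here $Y_h=\Phi((|e_i|^sU_{n-j}^i)_i)$, with $i$ running over the descendants of $h$ in $\G_{j\ell}$. The $Y_h$ are i.i.d., and $e_i$ is independent of $U_{n-j}^i$. Since $sq=2$ and $e_i\in L^2$, we have $\|Y_h\|_q\le Cu_{n-j}$. By \eqref{iid} and \eqref{growth},
$$\big\|\Phi_n\big((|X_k^0|^s)_k\big)\big\|_q\le C\sum_{j=1}^nu_{n-j}\le Cu_n.$$
Finally, \eqref{sol} and subadditivity give
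$$\big|\wh X_n^s-|x|^sU_n/u_n\big|\le\Phi_n\big((|X_k^0|^s)_k\big)/u_n.$$
The right-hand side does not depend on $x$ and is bounded in $L^q$. With Step 2, this proves both inequalities of the theorem. They imply $\Delta_{n\ell}(x,y)\ge1-2\eta$ for all $n$ when $|y|>M^2(1+|x|)$. \qed

\section{Proof of Theorem \ref{strong}}

By \eqref{dich}, $r_2=r_\infty$. So Theorem \ref{memory} applies at every scale $\lambda>\lambda_c$. Lemma \ref{cut} gives \eqref{flat}, and hence forgetting for $\lambda\le\lambda_c$.

To prove Remark \ref{remKS}, normalize $r_2=1$ and put $t=\min(s_0,1)$. Shift only the noise of the chosen cell. By \eqref{hell}, the distance in question is at most
$$2^{-n}\sum_{k\in\G_n}\E\big[\min(1,\sqrt J\,|x-y|\,\lambda^n|\Pi_k|)\big]\le(\sqrt J\,|x-y|)^t\alpha^n,$$
where $\alpha=\lambda^tm(t)/2$. If $s_0\le1$, then $m(t)/2=1/2$. If $s_0>1$, Jensen's inequality gives $m(1)/2<2^{-1/s_0}\le2^{-1/2}$. It is strict because the variable $\xi$ of Lemma \ref{cut} is not degenerate. In both cases $2\alpha^2<1$ for $\lambda$ near $1$. \qed

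\section{Proof of Theorem \ref{weak}}

\noindent\textbf{Proof of Theorem \ref{weak}, first part.} Normalize $r_2=1$, so that $m(2)=1$ and $m'(2)<0$. Proposition \ref{known} covers $\lambda\le1$. Choose $\gamma\in(0,1]$ and $\lambda_0>1$ with $\theta=\lambda_0^{2+\gamma}m(2+\gamma)<1$.

Let $g(x)=\E\|A-\E[A|xA+\beps]\|^2$, and let $A'$ be an independent copy of $A$. Since $\|A-v\|^2+\|A'-v\|^2\ge\|A-A'\|^2/2$ for every $v$,
$$g(x)\ge\frac14\,\E\Big[\|A-A'\|^2\int\min\big(f(z-xA),f(z-xA')\big)\,dz\Big].$$
The right-hand side is continuous and positive. So $g$ is bounded away from $0$ on compact sets.

At scale $\lambda\in[1,\lambda_0]$, we have
$$\calK1(x)=\lambda^2(1-g(\lambda x))\le\lambda^2-g(\lambda x),\qquad \calK|\cdot|^\gamma(x)\le\theta|x|^\gamma+C_0,$$
where $C_0$ does not depend on $\lambda$. The second bound comes from $\calK\le Q_2$. For $V(x)=1+\eta|x|^\gamma$, it follows that
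$$\calK V(x)-V(x)\le\lambda^2-1-g(\lambda x)+\eta\big(C_0-(1-\theta)|x|^\gamma\big).$$
Choose $x_0$ with $(1-\theta)x_0^\gamma\ge2(C_0+1)$. Then choose $\eta\in(0,1)$ with $\eta(C_0+1)\le\inf_{|x|\le\lambda_0x_0}g(x)$. Treating $|x|\le x_0$ and $|x|>x_0$ separately, we find
$$\calK V(x)-V(x)\le\lambda^2-1-\eta-\tfrac12\eta(1-\theta)|x|^\gamma.$$
If $\lambda^2\le1+\eta/2$, then $\calK V\le(1-c)V$ with $c=\min(\eta,1-\theta)/2$. As $I$ is bounded, Lemma \ref{fisher} gives $I\le\calK^nI\le C(1-c)^nV$ for all $n$. Hence $I\equiv0$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{weak}, second part.} By Theorem \ref{memory} and \eqref{dich}, it suffices to prove $I\equiv0$ when $m(2+\gamma)\le1$ for some $\gamma\in(0,1)$. Let $f_2$ be the density of $\veps_2$ and $F_i(w)=\PP(|\veps_i|\le w)$. The marginal densities of $\beps$ are bounded by $\int\|\nabla f\|\le\sqrt J$, so $F_i(w)\le Cw^\gamma$.

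Condition on $(|a_1|,|b_1|)$ and put $w=|a_1x|$. Then $X_2$ has density $(f_2(z-w)+f_2(z+w))/2$. The conditional mean of the sign of $a_1$ given $(X_2,X_3)$ has absolute value
$$\chi=\frac{|f_2(X_2-w)-f_2(X_2+w)|}{f_2(X_2-w)+f_2(X_2+w)}\le1.$$
By symmetry and unimodality, $z(f_2(z-w)-f_2(z+w))\ge0$. So the conditional means of $\chi$ and $\chi|X_2|$ are $F_2(w)$ and $w$. By H\"older's inequality, that of $\chi^2|X_2|^\gamma$ is at most $w^\gamma F_2(w)^{1-\gamma}$. The same holds for cell $3$. Jensen's inequality now gives
$$\calK1(x)\le C|x|^\gamma,\qquad\calK|\cdot|^\gamma(x)\le\psi(|x|)\,|x|^\gamma,$$
where
$$\psi(t)=\E\big[|a_1|^{2+\gamma}F_2(|a_1|t)^{1-\gamma}+|b_1|^{2+\gamma}F_3(|b_1|t)^{1-\gamma}\big].$$
The function $\psi$ is nondecreasing, and $\psi<1$ because $f>0$.

By Lemma \ref{fisher}, $I(x)\le C\min(1,|x|^\gamma)$. Thus $M=\sup_{x\ne0}I(x)/|x|^\gamma$ is finite. If $M>0$, this supremum can be restricted to a bounded set $\{0<|x|\le x_0\}$. Then $I\le\calK I$ gives $M\le\psi(x_0)M$, a contradiction. \qed

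\section{Proof of Theorem \ref{small}}

Put $\kappa=a^2+b^2$ and take $\sigma_0^2\le(1-\tau^2)/2$. Then $\E[a_1^2],\E[b_1^2]<1$, so $\sup_k\E_x[X_k^2]<\infty$ by Minkowski's inequality. If $\kappa>1$, consider the Kesten--Stigum martingale
$$M_n=\kappa^{-n}\sum_{k\in\G_n}\E[\Pi_k]\,(X_k-\E_0[X_k]).$$
It has mean $x$ under $\PP_x$. Its increments have variance $O(\kappa^{-n})$, because $\sum_{k\in\G_n}\E[\Pi_k]^2=\kappa^n$. By \eqref{CSq}, the process remembers its ancestor.

Now let $\kappa\le1$. By Proposition \ref{known}, we may assume $m(2)>1$. As $m(2)\le\kappa+\sigma^2$, both $a^2$ and $b^2$ are at least $(1-\tau^2)/2$. Put $\theta=(1+\tau)/2$. We have $|a|^j+|b|^j\le\tau$ for $j\ge3$. Hence, for $\sigma_0$ small enough,
\begin{equation}\label{mom}
m(3),\,m(4),\,m(6)\le\theta,\qquad\|a_1\|_8^2\le\theta|a|,\qquad\|b_1\|_8^2\le\theta|b|.
\end{equation}
In this section, constants $C$ depend only on $\tau$ and $f$.

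Let $V(x)=1+|x|$, and consider the Markov kernel
$$Qg(x)=\kappa^{-1}\E_x[a^2g(X_2)+b^2g(X_3)].$$
It is the kernel of a random affine recursion whose multiplier has $L^4$ norm at most $\sqrt\theta$. The backward iterates therefore converge in $L^4$. Their limit law $\pi$ is invariant, with $\pi(V^4)\le C$. The marginal densities of $\beps$ are bounded below on compact sets. By $\pi=\pi Q$ and the moment bound, so is the density of $\pi$, with bounds depending only on $\tau$, $f$ and the set. Define
$$\delta=\sup_xI(x)/V(x)<\infty.$$
We shall prove that $\delta\le C\sigma^2\delta$.

\medskip
\noindent\textbf{Step 1: $\delta\le C\pi(I)$.} By Lemma \ref{fisher}, for every $k\ge1$,
$$I(x)\le Q_2^kI(x)=\E_x\sum_{i\in\G_k}\Pi_i^2I(X_i).$$
If $|X_i|>x_0\ge1$, then \eqref{sol} gives $V(X_i)\le4|x\Pi_i|+8(X_i^0)^2/x_0$. These events contribute at most $\delta(4\theta^k|x|+C_k/x_0)$, where $C_k$ depends only on $k,\tau,f$. Choose $k$ and then $x_0$ so that this is at most $\delta V(x)/2$.

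Given $\calA$ and the trait of its mother, $X_i$ has a density bounded by $\int\|\nabla f\|\le\sqrt J$. So the events $|X_i|\le x_0$ contribute at most
$$m(2)^k\sqrt J\int_{-x_0}^{x_0}I(z)\,dz\le C\pi(I).$$
Thus $\delta\le\delta/2+C\pi(I)$.

\medskip
\noindent\textbf{Step 2: the second derivative is of second order.} Given $(A,\beps)$, the variables $T'$, $S'S''$ and $T''$ are orthogonal. By Lemma \ref{fisher},
$$H_{n+1}(x)\le\E_x[W^2]=Q_4H_n(x)+4\E_x[a_1^2b_1^2I_n(X_2)I_n(X_3)].$$
In the limit, $H\le Q_4H+C\delta^2V^2$. By \eqref{mom}, $Q_41\le\theta$ and $Q_4|\cdot|^2(x)\le\frac{1+\theta}2x^2+C$. Hence $\sum_kQ_4^kV^2\le CV^2$. Also $Q_4^kH\to0$, since $H$ is bounded. It follows that $H\le C\delta^2V^2$. The same orthogonality and H\"older's inequality now give
\begin{equation}\label{WD}
\lim_n\E_x[W^2]\le C\delta^2V(x)^2,\qquad\lim_n\E_x[D^2]\le C\sigma^4\delta^2V(x)^2.
\end{equation}

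\medskip
\noindent\textbf{Step 3: upper bound on the loss of information.} Since $S$ is a projection of $U$,
\begin{multline*}
\E_x[(U-S)^2]=\kappa QI_n(x)-I_{n+1}(x)\\
+2x\,\E_x[a\Sigma_{11}R_n(X_2)+b\Sigma_{22}R_n(X_3)]+x^2\E_x[D^2].
\end{multline*}
Every term converges. Let $L(x)\ge0$ be the limit. Put $\bar R=(Q|R|^{4/3})^{3/4}$. By invariance, $R$ and $\bar R$ have the same finite norm in $L^{4/3}(\pi)$, which we call $\varrho$. H\"older's inequality, \eqref{WD} and $\kappa\le1$ give
$$L\le QI-I+C\sigma^2V\bar R+C\sigma^4\delta^2V^4.$$
The first two terms cancel upon integration, so
\begin{equation}\label{piL}
\pi(L)\le C\sigma^2\varrho+C\sigma^4\delta^2.
\end{equation}

To bound $\varrho$, write $R_{n+1}(x)=\E_x[SW]=\E_x[UW]-\E_x[(U-S)W]$, where
$$\E_x[UW]=\E_x[a\,a_1^2R_n(X_2)+b\,b_1^2R_n(X_3)]+x\,\E_x[DW].$$
By H\"older's inequality and \eqref{mom},
$$|a|\,\E_x[a_1^2|R(X_2)|]\le\theta a^2\,\E_x[|R(X_2)|^{4/3}]^{3/4},$$
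and similarly for cell $3$. By concavity, these two terms add up to at most $\theta\bar R(x)$. Together with \eqref{WD}, this yields
$$|R|\le\theta\bar R+C\sigma^2\delta^2V^3+C\delta V\sqrt L.$$
Taking norms in $L^{4/3}(\pi)$ and using $\pi(V^4)\le C$, we get
$$(1-\theta)\varrho\le C\sigma^2\delta^2+C\delta\sqrt{\pi(L)}.$$
So \eqref{piL} becomes $\pi(L)\le C\sigma^4\delta^2+C\sigma^2\delta\sqrt{\pi(L)}$. Therefore
\begin{equation}\label{up}
\sqrt{\pi(L)}\le C\sigma^2\delta.
\end{equation}

\medskip
\noindent\textbf{Step 4: lower bound on the loss of information.} Recall that $S=\E_x[S^0|\X_{n+1}]$, where $S^0$ is a function of $(A,\beps)$ with $\E[(S^0)^2]\le Jm(2)$. Since $U$ is centered given $(A,\beps)$,
$$I_{n+1}(x)=\E_x[SS^0]=\E_x[(S-U)S^0].$$
Hence $I\le C\sqrt L$. By Step 1 and \eqref{up},
$$\delta\le C\pi(I)\le C\sqrt{\pi(L)}\le C\sigma^2\delta.$$
For $\sigma_0$ small enough, this forces $\delta=0$. So $I\equiv0$ and the process forgets its ancestor. \qed

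\section{Examples}

In the first two examples, the noise is square integrable and satisfies (H.2).

Let $a_1,b_1$ be centered Gaussian, with any positive variances and any correlation. Put $p=\E[a_1^2]/m(2)$. If $Z$ is standard normal and $\gamma_E$ is Euler's constant, then
$$\calE=\E[Z^2\log Z^2]+p\log p+(1-p)\log(1-p)\ge2-\gamma_E-2\log2>0.$$
So Theorem \ref{strong} always applies. With a common variance $v$, we have $m(2t)=(2v)^t\,\Gamma(t+1/2)/\Gamma(3/2)$. The ancestor is remembered if and only if
$$v>v_c=\frac12\sup_{t>0}\Big(\frac{\Gamma(3/2)}{\Gamma(t+1/2)}\Big)^{1/t}\approx0.5004.$$
For comparison, the stability condition of \cite{Bl} is $v<1$. The lineage rate $\alpha=m(1)/2$ satisfies $2\alpha^2<1$ for all $v<\pi/4$.

Next, let $a_1,b_1$ be independent copies of $\pm\lambda e^{vZ}$ with an independent fair sign, and put $v_0=\sqrt{2\log2}$. The function $m(s)^{1/s}$ is minimal at $s=v_0/v$. For $v>v_0/3$, Theorems \ref{strong} and \ref{weak} show that the ancestor is remembered if and only if $\lambda>e^{-vv_0}$. For $v_0/3<v<v_0/2$, observing the coefficients strictly lowers this threshold to $2^{-1/2}e^{-v^2}$.

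Finally, the simulations of \cite{Bl} use $a_1\sim\mathcal N(0.5,0.7)$ and $b_1\sim\mathcal N(0.3,0.8)$, if the second parameters there are read as variances. Both $|a_1|$ and $|b_1|$ stochastically dominate $\sqrt{0.7}\,|Z|$, so $r_\infty\ge\sqrt{0.7/v_c}>1$. Theorem \ref{memory} needs no smoothness of the noise. That process therefore remembers its ancestor, although $a^2+b^2=0.34$.

\begin{thebibliography}{99}

\bibitem{BB} B. Bercu and V. Blandin, A Rademacher--Menchov approach for random coefficient bifurcating autoregressive processes, \emph{Stochastic Process. Appl.} 125 (2015).

\bibitem{BD} S. V. Bitseki Penda and J.-F. Delmas, Central limit theorem for bifurcating Markov chains under pointwise ergodic conditions, \emph{Ann. Appl. Probab.} 32 (2022).

\bibitem{Bla} N. M. Blachman, The convolution inequality for entropy powers, \emph{IEEE Trans. Inform. Theory} 11 (1965).

\bibitem{Bl} V. Blandin, Asymptotic results for random coefficient bifurcating autoregressive processes, arXiv:1204.2926.

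\bibitem{BRZ} P. M. Bleher, J. Ruiz and V. A. Zagrebnov, On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice, \emph{J. Statist. Phys.} 79 (1995).

\bibitem{BCMR} C. Borgs, J. Chayes, E. Mossel and S. Roch, The Kesten--Stigum reconstruction bound is tight for roughly symmetric binary channels, \emph{Proc. 47th FOCS} (2006).

\bibitem{CS} R. Cowan and R. Staudte, The bifurcating autoregression model in cell lineage studies, \emph{Biometrics} 42 (1986).

\bibitem{DS} B. Derrida and H. Spohn, Polymers on disordered trees, spin glasses, and traveling waves, \emph{J. Statist. Phys.} 51 (1988).

\bibitem{EKPS} W. Evans, C. Kenyon, Y. Peres and L. J. Schulman, Broadcasting on trees and the Ising model, \emph{Ann. Appl. Probab.} 10 (2000).

\bibitem{Fa} G. Faraud, A central limit theorem for random walk in a random environment on marked Galton--Watson trees, \emph{Electron. J. Probab.} 16 (2011); arXiv:0812.1948.

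\bibitem{GHS} N. Gantert, Y. Hu and Z. Shi, Asymptotics for the survival probability in a killed branching random walk, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 47 (2011).

\bibitem{JM} S. Janson and E. Mossel, Robust reconstruction on trees is determined by the second eigenvalue, \emph{Ann. Probab.} 32 (2004).

\bibitem{Ke} H. Kesten, Branching Brownian motion with absorption, \emph{Stochastic Process. Appl.} 7 (1978).

\bibitem{KS} H. Kesten and B. P. Stigum, Additional limit theorems for indecomposable multidimensional Galton--Watson processes, \emph{Ann. Math. Statist.} 37 (1966).

\bibitem{Lee} H. Lee, Robust reconstruction on trees with a growing alphabet, arXiv:2609.33263.

\bibitem{LP} R. Lyons and R. Pemantle, Random walk in a random environment and first-passage percolation on trees, \emph{Ann. Probab.} 20 (1992).

\bibitem{Mo} E. Mossel, Reconstruction on trees: beating the second eigenvalue, \emph{Ann. Appl. Probab.} 11 (2001).

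\bibitem{MSS} E. Mossel, A. Sly and Y. Sohn, Exact phase transitions for stochastic block models and reconstruction on trees, arXiv:2212.03362.

\bibitem{MSt} E. Mossel and M. Steel, A phase transition for a random cluster model on phylogenetic trees, \emph{Math. Biosci.} 187 (2004).

\bibitem{Ro} H. P. Rosenthal, On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables, \emph{Israel J. Math.} 8 (1970).

\bibitem{SGM} B. de Saporta, A. G\'egout-Petit and L. Marsalle, Random coefficients bifurcating autoregressive processes, \emph{ESAIM Probab. Stat.} 18 (2014).

\bibitem{Sly} A. Sly, Reconstruction for the Potts model, \emph{Ann. Probab.} 39 (2011).

\bibitem{St} C. Stein, \emph{Approximate Computation of Expectations}, IMS Lecture Notes 7, 1986.

\end{thebibliography}

\end{document}
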